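# Lattice Points and Near-Optimal Recovery of Chirps from Their Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chirp $f(t)=A(t)\cos(N\varphi(t))$ sampled at rate $N$ may change sign at almost every sample. This paper asks how accurately these signs alone determine the oscillation $\cos(N\varphi(t))$. There is no dither, no jitter and no oversampling.

For a pure tone the error need not tend to zero. We show that a sweeping frequency changes the answer. If the phase has Hölder regularity $s\in[2,3]$ and a chirp rate bounded away from zero, then the minimax mean-squared error, averaged over the sample sizes between $N$ and $2N$, is
$$N^{-\min\{s-3/2,\ 2(s-1)/(s+1)\}+o(1)}.$$
A transition occurs at $s=(5+\sqrt{17})/4$. Above it, the regular grid performs as well as a random design. Below it, the error is dominated by the short periods during which the frequency passes a simple fraction of the sampling rate. An estimator based on linear programming attains the rate without knowledge of $s$. For $s\le13/6$ we obtain the exact order at every sample size. The main step is a bound on the frequency of lattice-free strips along a convex curve, which we derive from the trilinear restriction theorem and from Huxley's count of rational points near a curve.

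**Keywords.** Minimax Estimation, Chirps, One-Bit Sampling, Digital Curves, Lattice Points, Multilinear Restriction.

## 1 Introduction

Suppose that a signal passes through a comparator before it is recorded, so that the data are the $N$ bits
$$b_i=\operatorname{sign} f(i/N),\qquad i=0,\dots,N-1. \tag{1.1}$$
A sample equal to zero receives the sign which $f$ takes immediately afterwards. The signal is a chirp $f(t)=A(t)\cos(N\varphi(t))$ with $A>0$. The bits do not depend on the amplitude, so we set $A=1$ and try to recover $f_i=\cos(N\varphi(i/N))$. The error of an estimator is
$$E_p(N;\varphi)=\frac1N\sum_i|\hat f_i-f_i|^p. \tag{1.2}$$
The case $p=2$ is the mean-squared error.

### 1.1 The Question

Candès [6] studied chirps whose base frequency equals the sampling rate. For amplitudes and phases of Hölder regularity $s\in[2,3]$, observed in Gaussian noise, he showed that the minimax mean-squared error is $N^{-2(s-1)/(2s+1)}$ up to a logarithm. He also pointed out that such signals can switch sign at nearly every sample. We ask how much of the chirp that pattern of signs retains.

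Over the classes of [6], it may retain very little. If $\varphi(t)=\pi t/2+\theta$, the bits reveal only the quadrant of $N\theta$, and no estimator is consistent. The usual remedy is to add a dither ahead of the comparator [8]. But this example is a pure tone. A chirp whose frequency really moves cannot stay locked to the sampling grid, and so it may supply its own dither. Our aim is to measure this effect.

### 1.2 Earlier Work

The work on chirplets [6, 7] assumes unquantized samples. One-bit estimation of a single tone in noise is studied in [10].

As Section 2 explains, our problem amounts to recovering a convex curve from the set of grid points below it. Korostelev and Tsybakov [15] showed that $N^2$ randomly placed points locate a boundary of regularity $s$ with $L_1$ error $N^{-2s/(s+1)}$. An $N\times N$ grid gives only $N^{-1}$ in the worst case.

The closest work we know is that of Hall and Raimondo [9] on local linear boundary estimators for gridded data. They found that the pointwise error depends on the arithmetic of the slope, while the $L_1$ error comes within a logarithm of the optimal rate. In our notation this is the case $s=2$, $p=1$, where the accuracy is $N^{-1/3}$ of a grid step. The same scale governs the convex hull of the lattice points in a disc [2], and it is the natural limit of approximation by straight lines. We go below this scale, down to $N^{-1/2+o(1)}$ of a step, and we also determine the mean-squared error, which behaves differently.

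### 1.3 Classes of Swept Chirps

Fix $R\ge5$. For $2\le s\le3$, let $\mathrm{Sweep}(s)$ be the set of $\varphi\in C^2[0,1]$ obeying
$$|\varphi|\le R,\quad 0<\varphi'<\pi,\quad R^{-1}\le\varphi''\le R,\quad |\varphi''(t)-\varphi''(t')|\le R|t-t'|^{s-2}. \tag{1.3}$$
The essential addition to the model of [6] is the lower bound on $\varphi''$.

A single phase defines a chirp $\cos(n\varphi(t))$ for every sample size $n$. Since the error depends on the arithmetic of $n$, we also consider the average
$$\bar E_p(N;\varphi)=\frac1N\sum_{n=N}^{2N-1}E_p(n;\varphi). \tag{1.4}$$
At size $n$, the estimator sees only its own $n$ bits. Nothing in the model is random.

### 1.4 Optimal Behavior

Our main result is that
$$\inf_{\hat f}\ \sup_{\mathrm{Sweep}(s)}\bar E_2(N;\varphi)=N^{o(1)}\left(N^{-\frac{2(s-1)}{s+1}}+N^{\frac32-s}\right). \tag{1.5}$$

The two terms have a simple interpretation. Over $L$ samples, one can perturb $N\varphi$ by about $\epsilon=L^sN^{1-s}$ without leaving the class. If the sampled phases were independent and uniform, this would go unnoticed as long as $\epsilon L\lesssim1$, which gives the first term. However, when $\varphi'/\pi$ passes a fraction such as $1/2$, the chirp stays locked to the grid for about $\sqrt N$ samples. A perturbation of size $N^{1-s/2}$ can hide there, which gives the second term.

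The terms balance when $2s^2-5s+1=0$, that is, at
$$s^*=(5+\sqrt{17})/4\approx2.28.$$
The difficulty is to show that no other arithmetic coincidence costs more, whatever the phase.

### 1.5 Organization of the Paper

Section 2 describes the estimator and Section 3 states the results. Section 4 deduces the upper bounds from a theorem about empty strips, which is proved in Sections 5 and 6. Section 7 proves the lower bounds and Section 8 discusses open issues. The Appendix contains a transference argument.

Throughout, $N$ is sufficiently large. Constants $c,C$ depend only on $s,p,R$ and on any parameter shown as a subscript. We write $e(x)=e^{2\pi\mathbf ix}$.

## 2 Consistent Reconstruction

### 2.1 Signs and Digital Curves

Put $\psi=\varphi/\pi$ and
$$g_n(x)=n\psi(x/n)+\tfrac12,\qquad k_i=\lfloor g_n(i)\rfloor .$$
At sample size $n$ we have $f_i=\sin\pi g_n(i)$ and $b_i=(-1)^{k_i}$. Since $0<g_n'<1$, each increment $k_{i+1}-k_i$ is 0 or 1. Counting sign changes therefore recovers the $k_i$ up to a common even integer. That integer has no effect on $f$, so we treat the $k_i$ as known.

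### 2.2 The Estimator

Write $D^2g_i=g_{i+1}-2g_i+g_{i-1}$. For $s'\in[2,3]$, consider the linear inequalities
$$k_i\le\hat g_i\le k_i+1,\qquad |D^2\hat g_i-D^2\hat g_j|\le\frac Rn\left(\frac{|i-j|}n\right)^{s'-2}\quad(i\ne j). \tag{2.1}$$
Among the values $s'=2+l/\lceil\log n\rceil$, $l=0,\dots,\lceil\log n\rceil$, take the largest for which (2.1) is feasible. Choose any solution and set
$$\hat f_i=\sin\pi\hat g_i. \tag{2.2}$$
This is a consistent reconstruction in the sense of Thao and Vetterli [16]. It requires $O(\log n)$ linear programs of polynomial size and does not use $s$.

Since $D^2g_n(i)=\int_{-1}^1(1-|x|)g_n''(i+x)\,dx$, the true sequence satisfies (2.1) for all $s'\le s$. The selected $s'$ is thus at least $s-1/\log n$. It follows that the residuals $r_i=\hat g_i-g_n(i)$ obey
$$|r_i|\le1,\qquad |D^2r_i-D^2r_j|\le4Rn^{1-s}|i-j|^{s-2}. \tag{2.3}$$
Also $|\hat f_i-f_i|\le\pi|r_i|$. All our upper bounds are proved for the $r_i$.

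## 3 Main Results

### 3.1 Rates of Recovery

Define
$$\alpha(s,p)=\min\left\{\frac{p(s-1)}{s+1},\ \frac{1+p(s-2)}2\right\}.$$

**Theorem 3.1** *Let $2\le s\le3$ and $1\le p\le3(s+1)/(2s)$, a range which always includes $p=2$. Every estimator obeys*
$$\sup_{\mathrm{Sweep}(s)}\bar E_p(N;\varphi)\ge c\,N^{-\alpha(s,p)}. \tag{3.1}$$
*For every $\eta>0$, the estimator (2.2) obeys*
$$\sup_{\mathrm{Sweep}(s)}\bar E_p(N;\varphi)\le C_\eta\,N^{-\alpha(s,p)+\eta}. \tag{3.2}$$
*If $p=2$ and $s<s^*$, then (3.2) holds with $\eta=0$.*

For $p=1$ the exponent is $(s-1)/(s+1)$ throughout. After rescaling to the unit square, this is the random-design rate $N^{-2s/(s+1)}$ of [15], attained on a square grid.

By Markov's inequality, (3.2) also shows that for each phase, $E_p(n;\varphi)\le n^{-\alpha+\eta}$ outside a set of sample sizes of density zero. For rougher chirps there are no exceptional sizes.

**Theorem 3.2** *For every $N$ and every $\varphi\in\mathrm{Sweep}(s)$, the estimator (2.2) obeys*
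$$E_2(N;\varphi)\le C\,(N^{3/2-s}+N^{-2/3}),\qquad \max_i|\hat f_i-f_i|\le C\,(N^{1-s/2}+N^{-1/3}).$$
*No estimator improves on the order of the first term in either bound. Hence the minimax mean-squared error has exact order $N^{3/2-s}$ for $s\le13/6$, and the minimax uniform error has exact order $N^{1-s/2}$ for $s\le8/3$.*

### 3.2 Empty Strips

Both theorems rest on a statement about lattice points. Given a length $L$, a width $\epsilon$ and an offset $\tau$, consider the strip
$$T_n(t)=\{(x,y):\ |x-nt|\le L,\ \ |y-n\psi(x/n)-\tau|<\epsilon/2\}.$$
Let $V_n=V_n(L,\epsilon,\tau)$ be the set of $t\in[L/n,1-L/n]$ for which $T_n(t)$ contains no point of $\mathbb Z^2$.

**Theorem 3.3** *Let $\varphi\in\mathrm{Sweep}(s)$ and $\tau\in\mathbb R$, and suppose that*
$$0<\epsilon\le1,\qquad 17\le L\le\epsilon N,\qquad 4RL^s\le\epsilon N^{s-1}. \tag{3.3}$$
*There is a set $\mathcal R\subset[0,1]$ of resonant times with the following properties.*

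*(i) $|\mathcal R|\le CN/L^3$, and $\mathcal R$ is empty if $L>C\sqrt N$.*

*(ii) If $\epsilon\ge C_0N^{-1/3}$, for a suitable constant $C_0$, then $V_n\subset\mathcal R$ for all $N\le n<2N$.*

*(iii) For every $\eta>0$,*
$$\frac1N\sum_{n=N}^{2N-1}|V_n\setminus\mathcal R|\le C_\eta N^\eta(\epsilon L)^{-3/2}. \tag{3.4}$$

The strip has area $2\epsilon L$. A variance estimate of Poisson size, obtained for instance by Kendall's device of translating the lattice at random [14], leads only to the power $(\epsilon L)^{-1}$; compare [1]. The mean-squared error requires the power $(\epsilon L)^{-2s/(s+1)}$. The exponent $3/2$ in (3.4) suffices exactly when $s\le3$.

## 4 Upper Bounds

Let $N\le n<2N$. For $N^{-1/2}\le\epsilon\le1$, define $L=L(\epsilon)$ by
$$4R(128L)^s=\epsilon N^{s-1}. \tag{4.1}$$
Then $cN^{1/4}\le L\le N^{2/3}/128$. Moreover $L\le\epsilon N$, because $\epsilon^{s-1}N\ge1$. So (3.3) holds. Write $V_n^\pm(\epsilon)=V_n(L,\epsilon,\frac12\pm\frac\epsilon2)$.

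**Lemma 4.1** *We have*
$$\frac1n\#\{i:|r_i|\ge5\epsilon\}\le64\left(|V_n^+(\epsilon)|+|V_n^-(\epsilon)|\right).$$

**Proof of Lemma.** Divide $[0,n-1]$ into intervals $I$ of equal length between $64L$ and $128L$. On each, let $P$ be the quadratic interpolating $r$ at three consecutive integers. Summing (2.3) twice and using (4.1) gives $|r_i-P(i)|\le\epsilon$ at all integers of $I$.

Suppose that $|r_i|\ge5\epsilon$ somewhere in $I$. Then $\max_I|P|\ge4\epsilon$. Markov's polynomial inequality gives $|P'|\le8\max_I|P|/|I|$ on $I$. Hence there are a sign and a subinterval $I'$ of length $|I|/16$ on which $\pm P\ge2\epsilon$. It follows that $\pm r_i\ge\epsilon$ at all integers of $I'$.

Both $g_n(i)$ and $\hat g_i$ lie in $[k_i,k_i+1]$, so no integer lies strictly between them. Therefore $t\in V_n^\pm(\epsilon)$ whenever $nt$ is in the middle half of $I'$. These $t$ have measure $|I|/(32n)$, while $I$ contains at most $2|I|$ integers. Summing over $I$ proves the lemma. ∎

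**Proof of (3.2).** Put $\epsilon_0=N^{-(s-1)/(s+1)}$, so that $N^{-1/2}\le\epsilon_0\le N^{-1/3}$, and put $\epsilon_1=N^{1-s/2}$. Lemma 4.1 and Theorem 3.3 give
$$\bar E_p\le C\epsilon_0^p+C\sum_{\epsilon\le C\epsilon_1}\epsilon^p\frac N{L^3}+C_\eta N^\eta\sum_{\epsilon}\epsilon^p(\epsilon L)^{-3/2}, \tag{4.2}$$
where $\epsilon$ runs over the numbers $2^k\epsilon_0\le1$, $k\ge0$.

By (4.1), $\epsilon L\asymp(\epsilon/\epsilon_0)^{(s+1)/s}$. The restriction on $p$ therefore makes each term of the last sum $O(\epsilon_0^p)$.

The terms of the first sum form a geometric progression. At $\epsilon_0$ the term is of order $\epsilon_0^{p+3}N\le\epsilon_0^p$, and at $\epsilon_1$ it is of order $\epsilon_1^pN^{-1/2}$. Both sums have $O(\log N)$ terms, which proves (3.2).

For $p=2$ the progression is increasing, and we get
$$\bar E_2\le CN^{3/2-s}+C_\eta N^{\eta}\epsilon_0^2.$$
If $s<s^*$, the first term dominates for small $\eta$. ∎

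**Proof of the upper bounds in Theorem 3.2.** Take $n=N$ and start the dyadic decomposition at $C_0N^{-1/3}$. By Theorem 3.3(ii), the last sum in (4.2) is absent and no averaging is needed. This gives the bound on $E_2$.

Next take $\epsilon=C(N^{-1/3}+\epsilon_1)$ with $C$ large. If $\epsilon\le1$, parts (i) and (ii) show that $V_N^\pm(\epsilon)$ are empty, so $\max|r_i|<5\epsilon$. If $\epsilon>1$, the same conclusion follows from (2.3). ∎

## 5 Proof of Theorem 3.3

### 5.1 Reduction to a Linear Chirp

Fix $t$ and put $\beta=\psi'(t)$, $\gamma=\psi''(t)$. For $|x|\le L$, Taylor's formula and (3.3) give
$$\left|n\psi(t+x/n)-n\psi(t)-\beta x-\frac{\gamma x^2}{2n}\right|\le\frac\epsilon4 .$$
We normalize this parabola by the linear map
$$M(x,y)=\left(\frac xL,\ \frac{N(y-\beta x)}{\gamma L^2}\right),$$
which does not depend on $n$. The lattice $\Lambda=M\mathbb Z^2$ has covolume $\Delta=N/(\gamma L^3)$. Set
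$$w=\epsilon L\Delta,\qquad \rho_n=n/N,\qquad u_n=-M(nt,\ n\psi(t)+\tau).$$
If $t\in V_n$, then
$$\Lambda+u_n\quad\text{misses}\quad\{(x,y):|x|\le1,\ |y-x^2/(2\rho_n)|<w/4\}. \tag{5.1}$$

The dual lattice is
$$\Lambda^*=\left\{\left(L(q\beta-a),\ q\gamma L^2/N\right):\ a,q\in\mathbb Z\right\}.$$
Let $\ell=\ell(t,L)$ be the length of its shortest nonzero vector. Minkowski's theorem gives
$$\ell^2\Delta\le2. \tag{5.2}$$

### 5.2 Resonant Times

The arguments of this subsection are a form of the classical approximation of a curve by lines of rational slope; see [13]. Define $\mathcal R=\{t:\ell(t,L)<17\}$.

Let $t\in\mathcal R$. Since $L\ge17$, a shortest vector has $q\neq0$. So there are integers $1\le q\le CN/L^2$ and $a$ with $|q\psi'(t)-a|<17/L$. For each $q$ there are $O(q)$ possible values of $a$. Because $\psi''\ge c$, each confines $t$ to an interval of length $O(1/(qL))$. This proves (i).

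**Lemma 5.1** *If $17\le\ell<\epsilon L/4$, then $t\notin V_n$ for all $N\le n<2N$.*

**Proof of Lemma.** Let $\xi$ be a shortest nonzero vector of $\Lambda^*$. The set $\Lambda+u_n$ lies on the parallel lines $\{z:\xi\cdot(z-u_n)\in\mathbb Z\}$. On each of these lines its points are spaced $\ell\Delta$ apart.

Consider the arc $y=x^2/(2\rho_n)$, $|x|\le1/2$. Comparing the points $x=0,\pm1/2$ shows that the oscillation of $\xi\cdot z$ on this arc is at least
$$\max(|\xi_1|,|\xi_2|/16)\ge\ell/17\ge1.$$
So the arc meets one of the lines, and some point of $\Lambda+u_n$ lies within $\ell\Delta/2$ of the arc. By (5.2) this point has $|x|\le1$. Its vertical distance to the parabola is at most $\ell\Delta<w/4$. Thus (5.1) fails. ∎

To prove (ii), let $t\notin\mathcal R$. The function $L'\mapsto\ell(t,L')$ is continuous and is at most $L'$. Hence $\ell(t,L')=17$ for some $L'\in[17,L]$. By (5.2), $L'\ge cN^{1/3}$, so that $\epsilon L'/4>17$ if $C_0$ is large. Lemma 5.1, applied with $L'$ in place of $L$, produces a lattice point in $T_n(t)$. This proves (ii).

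### 5.3 Averaging over the Sample Size

For (iii), Lemma 5.1 leaves only the times $t$ at which
$$\ell\ge\max(17,\ \epsilon L/4). \tag{5.3}$$

We use two results whose proofs are postponed. The first concerns a parabola of random position and curvature.

**Proposition 5.2** *Let $\Lambda$ be any planar lattice, with covolume $\Delta$ and with shortest nonzero dual vector of length $\ell$. For $0<\delta\le1$, let $P(\rho)$ be the probability that a uniformly random translate of $\Lambda$ misses*
$$S_\rho=\{(x,y):|x|\le1/2,\ |y-x^2/(2\rho)|\le\delta\}.$$
*Then for every $\eta>0$,*
$$\int_1^2P(\rho)\,d\rho\le C_\eta\,\delta^{-\eta}\left(\frac\Delta\delta+\frac1\ell\right)^{3/2}.$$

The second shows that the single integer $n$ can play the role of all three random parameters. Put
$$X=\epsilon N/L\ge1,\qquad J=X^2/\epsilon,$$
and let $W(t)$ be the number of triples $(j,a,b)\in\mathbb Z^3$ with
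$$|j|\le RJ,\qquad|a-jt|\le RX,\qquad|b-j\psi(t)-\psi'(t)(a-jt)|\le\epsilon. \tag{5.4}$$

**Lemma 5.3** *For every $\eta>0$, $\ \int_0^1W(t)\,dt\le C_\eta N^\eta X^3$.*

Fix $t$ obeying (5.3). Then $w\le4\ell\Delta\le8/\ell<1$. Put $\delta=w/16$, and note that $\delta\asymp X/L\ge1/N$. For each $n$ with $t\in V_n$, consider the box
$$B_n=\{(u,\rho)\in\mathbb R^2\times[1,2]:\ |u-u_n|_\infty\le\delta,\ |\rho-\rho_n|\le\delta\}.$$
Its volume is at least $4\delta^3$.

If $(u,\rho)\in B_n$, then $\Lambda+u$ misses $S_\rho$. Otherwise, shifting a point of the intersection by $u_n-u$ would give a point $(x,y)\in\Lambda+u_n$ with $|x|\le1$ and
$$|y-x^2/(2\rho_n)|\le\tfrac72\delta<w/4,$$
contrary to (5.1). So all the boxes project into a subset of $(\mathbb R^2/\Lambda)\times[1,2]$ of volume $\Delta\int_1^2P$.

We now bound the multiplicity of this projection. Suppose that $(u+v,\rho)\in B_n$ and $(u+v',\rho)\in B_{n'}$ with $v,v'\in\Lambda$. Write $j=n'-n$ and $v-v'=M(a,b)$. Then
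$$|j|\le2\delta N,\qquad\big|M\big((a,b)-j(t,\psi(t))\big)\big|_\infty\le2\delta.$$
Since $1/\gamma\le\pi R$, these inequalities imply (5.4). With $(n,v)$ fixed, distinct pairs $(n',v')$ give distinct triples. Hence no point is covered more than $W(t)$ times, and
$$\frac1N\#\{n:t\in V_n\}\le W(t)\,\frac{\Delta}{4N\delta^3}\int_1^2P(\rho)\,d\rho .$$

Here $N\delta^3/\Delta\asymp X^3$, and (5.3) gives $\Delta/\delta+1/\ell\le20/(\epsilon L)$. By Proposition 5.2, the right side is at most
$$C_\eta N^\eta\,W(t)X^{-3}(\epsilon L)^{-3/2}.$$
Integrating in $t$ and applying Lemma 5.3 proves (3.4). It remains to establish the two postponed results. ∎

### 5.4 Proof of Lemma 5.3

Extend $\psi$ to the real line as a $C^2$ function whose second derivative is constant on each side of $[0,1]$. We use the following consequence of Huxley's theorem [12]; see also [11] and [13, Chapter 4].

*If $\psi\in C^2[-1,2]$, $|\psi'|\le B$ and $B^{-1}\le\psi''\le B$, then for all $Q\ge1$ and $D,\eta>0$,*
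$$\#\{(j,a,b)\in\mathbb Z^3:\ 1\le j\le Q,\ -1\le a/j\le2,\ |j\psi(a/j)-b|\le D\}\le C_{B,\eta}\,Q^\eta(DQ^2+Q). \tag{5.5}$$

For $D\ge1/2$ this bound is trivial.

The triples with $|j|\le RX$ contribute $O(X^2)$ to $W(t)$ for each $t$. By symmetry, it remains to treat $j>RX$, in which case $a/j\in[-1,2]$. For such a triple put
$$d=j\psi(a/j)-b,\qquad \Phi(t)=j\left[\psi(a/j)-\psi(t)-\psi'(t)(a/j-t)\right].$$
The last condition in (5.4) reads $|\Phi(t)-d|\le\epsilon$. We have
$$\Phi(t)\asymp j(t-a/j)^2,\qquad\Phi'(t)=j\psi''(t)(t-a/j).$$

It follows that the triple is counted on a set of $t$ of measure at most
$$C\epsilon\big/\sqrt{j(|d|+\epsilon)}. \tag{5.6}$$
Indeed, if $|d|\le2\epsilon$, then $\Phi\le3\epsilon$ on this set. Otherwise $|\Phi'|\asymp\sqrt{j|d|}$ there, and $\Phi$ is monotone on each side of $a/j$.

If the triple is counted at all, then also
$$|d|+\epsilon\le C(\epsilon+X^2/j)\le CX^2/j.$$

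Group the triples dyadically according to $j\asymp Q$ and $|d|+\epsilon\asymp D$. There are $O(\log^2N)$ groups, and in each of them $Q\le CJ\le CN^2$, $D\ge\epsilon$ and $DQ\le CX^2$. By (5.5) and (5.6), a group contributes at most
$$C_\eta Q^\eta\left(\epsilon Q\sqrt{DQ}+\epsilon\sqrt{Q/D}\right)\le C_\eta N^{2\eta}\left(\epsilon JX+\sqrt{\epsilon J}\right)=C_\eta N^{2\eta}(X^3+X).$$
Since $X\ge1$ and $\eta$ is arbitrary, the lemma follows. ∎

## 6 Proof of Proposition 5.2

If a strip is empty, then so is each of its pieces. We exploit three pieces at a time, using the fact that their slopes differ. For $\xi\in\mathbb R^2$ with $\xi_2\ne0$, put
$$v_\xi=-\xi_1/\xi_2,\qquad\omega(\xi)=\xi_1^2/(2\xi_2).$$

**Lemma 6.1** *Let $Q_1,Q_2,Q_3$ be squares of side $r$. Suppose that $|\xi_2|\ge r$ and $|v_\xi|\le1$ on their concentric doubles, and that the values of $v_\xi$ on different doubles are at least $\kappa>0$ apart. Let $\Xi_i\subset Q_i$ be 2-separated sets and*
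$$G_i(u,\rho)=\sum_{\xi\in\Xi_i}c_\xi\,e(\xi\cdot u+\rho\,\omega(\xi)).$$
*Then for every unit cube $B\subset\mathbb R^3$ and every $\eta>0$,*
$$\int_B|G_1G_2G_3|\le C_{\kappa,\eta}(1+r)^\eta\prod_{i=1}^3\Big(\sum_{\xi\in\Xi_i}|c_\xi|^2\Big)^{1/2}.$$

This is a discrete form of the trilinear restriction theorem of Bennett, Carbery and Tao [4]. The application of that theorem to exponential sums goes back to Bourgain [5]. We give the deduction in the Appendix.

Fix a positive integer $m$ and put $K=2\delta^{-1/m}$. In this section, constants may depend on $m$. We prove the proposition with $K^{10}$ in place of $\delta^{-\eta}$, which suffices. We may assume that $\ell$ exceeds a large constant, since otherwise the bound is trivial.

**Step 1: Poisson summation.** Choose disjoint closed intervals $I_1,\dots,I_{2m+3}$ in $[0,1/4]$. Let $\chi_i$ be a smooth probability density supported in the interior of $I_i$, and let $\chi$ be one supported in $[-1,1]$. For $1\le\rho\le2$, the function
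$$F_i(x,y)=\rho^{-1}\chi_i(x/\rho)\,\chi\!\left(\frac{y-x^2/(2\rho)}\delta\right)$$
is supported in $S_\rho$. Poisson's formula gives
$$\frac\Delta\delta\sum_{z\in\Lambda}F_i(u+z)=\sum_{\xi\in\Lambda^*}e(\xi\cdot u)\,\hat\chi(\delta\xi_2)\int\chi_i(v)\,e\big(-\rho(\xi_1v+\xi_2v^2/2)\big)\,dv. \tag{6.1}$$
The term $\xi=0$ equals one.

Let $\Gamma_i=\{\xi:\xi_2\neq0,\ v_\xi\in I_i\}$. Outside $\Gamma_i$ we have $|\xi_1+\xi_2v|\ge c|\xi|$ on the support of $\chi_i$, so integration by parts bounds the term by $C|\xi|^{-3}$. The same bound holds if $\xi\in\Gamma_i$ and $|\xi|\ge K^{m+1}$, because then $\delta|\xi_2|\ge c|\xi|^{1/(m+1)}$ and $\hat\chi$ decays rapidly. Since $\Lambda^*$ is $\ell$-separated, all these terms total at most $C\ell^{-3}\le1/2$.

**Step 2: The remaining terms.** After completing the square, each remaining term with $\xi\ne0$ equals $a_i(\xi,\rho)\,e(\xi\cdot u+\rho\,\omega(\xi))$, where
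$$a_i(\xi,\rho)=\hat\chi(\delta\xi_2)\int\chi_i(v)\,e\big(-\rho\xi_2(v-v_\xi)^2/2\big)\,dv.$$
On the exponential, $\partial_\rho$ acts as $(2\rho)^{-1}(v-v_\xi)\partial_v$. So $\partial_\rho a_i$ is an integral of the same form, with $\chi_i$ replaced by $-((v-v_\xi)\chi_i)'/(2\rho)$. Van der Corput's lemma gives
$$|a_i(\xi,\rho)|+|\partial_\rho a_i(\xi,\rho)|\le C|\xi|^{-1/2},\qquad\xi\in\Gamma_i. \tag{6.2}$$

For $0\le j\le m$, let $Y_{i,j}(u,\rho)$ be the sum of these terms over $\xi\in\Lambda^*\cap\Gamma_i$ with $K^j\le|\xi|<K^{j+1}$.

If $\Lambda+u$ misses $S_\rho$, then the left side of (6.1) vanishes for every $i$. So for every $i$ there is a $j$ with $|Y_{i,j}|\ge1/(2m+2)$. There are $2m+3$ values of $i$, so three of them share the same $j$. Consequently
$$\int_1^2P(\rho)\,d\rho\le C\sum_j\ \sum_{i_1<i_2<i_3}\operatorname{Ave}\,|Y_{i_1,j}Y_{i_2,j}Y_{i_3,j}|, \tag{6.3}$$
where the average is over $(\mathbb R^2/\Lambda)\times[1,2]$.

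**Step 3: The trilinear estimate.** Fix one term of (6.3) and put $H=K^j$, so that $H\le K^m=2^m/\delta$. A disc of radius $T$ about the origin contains at most $C(T^2\Delta+T/\ell)$ nonzero points of $\Lambda^*$. Hence
$$\sum_{\xi\in\Lambda^*,\ H\le|\xi|<KH}|\xi|^{-1}\le CK^2\left(\frac\Delta\delta+\frac1\ell\right). \tag{6.4}$$

Divide the frequencies of each factor among $O(K^2)$ squares of side $r=cH$. If $c$ is small, any three nonempty squares, one from each factor, satisfy the hypotheses of Lemma 6.1 with $\kappa$ depending only on $m$.

To remove the dependence of the coefficients on $\rho$, write
$$a_i(\xi,\rho)=a_i(\xi,1)+\int_1^\rho\partial_\rho a_i(\xi,\rho')\,d\rho'.$$
The modulus of the sum over a square is then at most
$$|G(u,\rho)|+\int_1^2|G^{\rho'}(u,\rho)|\,d\rho',$$
where $G$ and $G^{\rho'}$ have the form required in the lemma. By (6.2), their coefficients are $O(|\xi|^{-1/2})$.

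Apply Lemma 6.1 with $\eta=1/m$, use (6.4), and sum over the $O(K^6)$ triples of squares. For every unit square $U$ we obtain
$$\int_{U\times[1,2]}|Y_{i_1,j}Y_{i_2,j}Y_{i_3,j}|\le C\,K^6\cdot K\cdot K^3\left(\frac\Delta\delta+\frac1\ell\right)^{3/2}.$$
The mean of a periodic function is the limit of its means over large squares, so the average in (6.3) obeys the same bound. This proves Proposition 5.2 and completes the proof of Theorem 3.3. ∎

## 7 Lower Bounds

We use hypercubes of phase perturbations, as in [6], together with a random constant phase. The same prior then serves for all $n\in[N,2N)$.

### 7.1 Hypercubes

Let $\chi$ be a smooth function supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Take disjoint intervals $(t_j-h,t_j+h)$ in $[0,1]$ and set
$$\psi(t)=\frac{t+t^2}4+\theta+c_0h^s\sum_j\sigma_j\,\chi\!\left(\frac{t-t_j}h\right).$$
Here $\theta$ is uniform on $[0,1]$, the $\sigma_j$ are uniform on $\{0,1\}$, and all are independent. If $c_0$ is small, then $\pi\psi\in\mathrm{Sweep}(s)$ and $1/5\le\psi'\le4/5$. Note that $n\theta$ is uniform modulo one for every $n$.

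Say that bump $j$ is *invisible* at size $n$ if changing $\sigma_j$ changes no $k_i$. This event depends only on $\theta$.

Our choices of $h$ will satisfy $Nh\to\infty$ and $nc_0h^s\le1/20$. Among any two consecutive samples, at least one has $g_n(i)$ at distance $1/10$ or more from $\frac12+\mathbb Z$. Changing $\sigma_j$ therefore changes $f_i=\sin\pi g_n(i)$ by at least $cNh^s$ at $cNh$ or more samples.

If bump $j$ is invisible, any estimator gives the same output for both values of $\sigma_j$. By the triangle inequality, the samples under that bump then contribute at least
$$c\,h\,(Nh^s)^p \tag{7.1}$$
to $E_p(n;\varphi)$, on average over $\sigma_j$.

### 7.2 Generic Bumps

Take $h=c_1N^{-2/(s+1)}$ and use a number of bumps of order $1/h$. A given $k_i$ is changed by a bump with probability at most $nc_0h^s$, and each bump covers at most $5Nh$ samples. So a bump is visible with probability at most $10c_0N^2h^{s+1}$, which is below $1/2$ for small $c_1$.

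Summing (7.1) over the bumps shows that the Bayes risk at each size $n$ is at least
$$c(Nh^s)^p\asymp N^{-p(s-1)/(s+1)}.$$

### 7.3 A Resonant Bump

Now take a single bump at $t_1=1/2$, where the unperturbed slope is $1/2$, and let $h=c_1N^{-1/2}$. For both values of $\sigma_1$, the samples under the bump satisfy
$$0\le g_n(i)-\left(n\theta-\frac n{16}+\frac{i+1}2\right)\le n\left(\frac{h^2}4+c_0h^s\right)\le c_1^2 .$$
The bump is therefore invisible unless $n\theta-n/16$ lies within $c_1^2$ of $\frac12\mathbb Z$. That event has probability at most $4c_1^2\le1/2$. By (7.1), the Bayes risk at each size $n$ is at least
$$cN^{-(1+p(s-2))/2}.$$

Neither prior depends on $n$, so averaging over $n$ proves (3.1).

Taking $n=N$ and $p=2$ in the resonant construction gives the lower bound $cN^{3/2-s}$ of Theorem 3.2. It also exhibits two chirps with the same bits which differ by $cN^{1-s/2}$ at some sample. This gives the lower bound for the uniform error. ∎

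## 8 Discussion

For $s\ge s^*$, the sweep of a chirp replaces a random design, up to a factor $N^{o(1)}$ in the averaged mean-squared error. For $s<s^*$ it does not, and the whole loss can be traced to passages through simple rational frequencies.

**Individual sample sizes.** For $s>13/6$ we have identified the mean-squared rate only on average over the sample size. Without averaging, our bounds at $s=3$ are $cN^{-1}$ and $CN^{-2/3}$. We also do not know whether the factor $N^\eta$ can be removed when $s\ge s^*$.

**Smoother chirps.** Three steps of our argument reach their limit at $s=3$: the approximation by a parabola, the condition $X\ge1$, and the sufficiency of the exponent $3/2$.

There is also an arithmetic reason to expect difficulty beyond this point. If an interval $[x,x+G]$ contains no sum of two squares, then there is a lattice-free annulus of radius about $\sqrt x$ and width of order $G/\sqrt x$. Arcs of its two boundary circles define analytic swept phases with the same bits at a sample size $N\asymp\sqrt x$. So a mean-squared error $o(N^{-1})$, valid at every $N$ over a class containing these phases, would imply $G=o(x^{1/4})$. This would improve the classical bound of Bambah and Chowla [3].

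**Noise.** Our model has no noise ahead of the comparator. A small amount of noise blurs the sign changes, but it also breaks the resonance of Section 7.3. It would be interesting to know whether, for $s<s^*$, some positive noise level gives a smaller mean-squared error than none.

## 9 Appendix

We prove Lemma 6.1. The case of [4, Theorem 1.16] which we need is the following.

*Let $\omega_1,\omega_2,\omega_3$ be smooth real functions on $[-1,1]^2$ with $C^2$ norms at most $A$. Suppose that any three normals $(-\nabla\omega_i,1)$, one from each graph, have determinant at least $\nu>0$ in absolute value. Put*
$$\mathcal E_ih(u,\rho)=\int h(\zeta)\,e(\zeta\cdot u+\rho\,\omega_i(\zeta))\,d\zeta.$$
*Then for all $T\ge1$ and $\eta>0$,*
$$\int_{|(u,\rho)|\le T}\ \prod_{i=1}^3|\mathcal E_ih_i|\le C_{A,\nu,\eta}\,T^\eta\prod_{i=1}^3\|h_i\|_2. \tag{9.1}$$

If $r\le1$, each $\Xi_i$ has at most one point and the lemma is trivial. So let $r>1$. Translating $B$ only multiplies the coefficients by unimodular numbers, so we may center $B$ at the origin.

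Let $\xi^i$ be the center of $Q_i$, and put
$$\omega_i(\zeta)=\big(\omega(\xi^i+r\zeta)-\omega(\xi^i)\big)/r.$$
On the doubled squares, $(-\nabla\omega,1)=(v_\xi,v_\xi^2/2,1)$, and the second derivatives of $\omega$ are at most $1/r$ in absolute value. Thus the $\omega_i$ have bounded $C^2$ norms. Vandermonde's formula gives the transversality condition with $\nu=\kappa^3/2$.

Apply (9.1) with $T=r$ and change variables. For functions $h_i$ supported in $2Q_i$, this gives
$$\int_B\prod_{i=1}^3\left|\int h_i(\xi)\,e(\xi\cdot u+\rho\,\omega(\xi))\,d\xi\right|du\,d\rho\le C_{\kappa,\eta}\,r^\eta\prod_{i=1}^3\|h_i\|_2. \tag{9.2}$$

Let $\phi$ be a smooth probability density on $\mathbb R^3$ supported in the ball of radius $1/20$ about the origin. Its inverse Fourier transform obeys $|\check\phi|\ge1/2$ on $B$. Slicing the Fourier transform of $G_i\check\phi$ along vertical translates of the graph of $\omega$ gives
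$$(G_i\check\phi)(u,\rho)=\int_{-1}^1e(\rho y)\int h_{i,y}(\xi)\,e(\xi\cdot u+\rho\,\omega(\xi))\,d\xi\,dy,$$
where
$$h_{i,y}(\xi)=\sum_{\xi'\in\Xi_i}c_{\xi'}\,\phi\big(\xi-\xi',\ \omega(\xi)+y-\omega(\xi')\big).$$
The summands have disjoint supports contained in $2Q_i$, so $\|h_{i,y}\|_2^2\le C\sum_{\Xi_i}|c_\xi|^2$. Applying (9.2) to each triple of slices and integrating proves the lemma. ∎
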